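# Statistical Efficiency of Offline Return Distribution Matching with Unknown Rewards and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Return distribution matching asks an imitator to reproduce the law of an expert's return, and with it the expert's attitude to risk. We study this task when the learner has nothing but demonstrations. The reward and the transitions are unknown, no interaction is allowed, and the expert may follow any history-dependent policy. The learner must output one policy whose return distribution is within $\varepsilon$ of the expert's in $1$-Wasserstein distance, simultaneously for all rewards.

For a Markov decision process with $S$ states, $A$ actions and horizon $H$, we prove that the minimax number of demonstrations is
$$
\widetilde\Theta\Big(\frac{SAH^2}{\varepsilon^2}\,\min\big\{H,\;1+\varepsilon\sqrt S\big\}\Big).
$$
The lower bound requires $S$ and $H$ to be at least logarithmic in $SA$. The last factor is the price of not knowing the transitions, since with known transitions the answer is $\widetilde\Theta(SAH^2/\varepsilon^2)$. The best earlier bounds were $\widetilde O(SAH^3/\varepsilon^2)$ with known transitions and $\widetilde O(SAH^6/\varepsilon^3)$ with a known reward.

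The upper bound comes from an inequality for imitating an arbitrary expert against arbitrary tests of the whole trajectory. In this inequality the unknown dynamics cost at most $2SAH\log S$ nats, although they have about $S^2AH$ parameters. The results are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

People who drive, invest or treat patients care about the spread of their outcomes as well as the average. An imitator that reproduces only their expected return can take risks that they would refuse. This has led to risk-sensitive imitation learning (Santara et al., 2017; Lacotte et al., 2019) and to *return distribution matching* (RDM), in which the whole law of the return must be reproduced (Lazzati and Metelli, 2025).

The reward is usually unknown in imitation learning. Lazzati and Metelli therefore also formulated *robust RDM*, which asks for a match under every reward at once. They solved it with polynomially many demonstrations when the transitions are known. Their main guarantee for unknown transitions needs a known reward, and it has an $\varepsilon^{-3}$ dependence that they conjectured to be unimprovable. This leaves the standard offline setting open: *how many demonstrations does robust RDM need when neither the reward nor the transitions are known?*

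The usual methods do not answer this question. Risk-sensitive experts are history-dependent, so cloning the expert means learning a function of exponentially many histories. Adding the accumulated reward to the state requires knowing the reward. Learning the transitions accurately means estimating about $S^2AH$ parameters.

We instead let a population of gamblers bet on the expert's actions, and choose policies against which the population cannot gain. Each gambler holds a test and a crude model with only two successors per state-action pair. None of these models need be accurate. It is enough that the true dynamics are an average of them.

### 1.1 Contributions

First, we give an offline algorithm for robust RDM that uses
$$
\widetilde O\Big(\frac{SAH^2}{\varepsilon^2}+\min\Big\{\frac{SAH^3}{\varepsilon^2},\frac{S^{3/2}AH^2}{\varepsilon}\Big\}\Big)
$$
demonstrations (Theorem 4.3). Here and below, a tilde hides factors polylogarithmic in $S,A,H,1/\varepsilon$ and the inverse failure probability. The bound needs no policy class, coverage condition or burn-in. It never exceeds the earlier bound for known transitions, and it is smaller by a factor $H$ when $\varepsilon\le S^{-1/2}$.

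Second, we prove a matching lower bound (Theorem 4.1). It shows that all three terms are necessary, including the one with $S^{3/2}$.

Third, we prove an imitation inequality for arbitrary bounded functions of the trajectory (Theorem 5.1). In particular, any finite class $\mathcal F$ of such functions can be matched to accuracy $\varepsilon$, with constant probability, from $O((\log(2|\mathcal F|)+SAH\log S)/\varepsilon^2)$ demonstrations.

### 1.2 Related Work

**Theory of imitation learning.** For expected returns, Rajaraman et al. (2020) showed that the offline suboptimality against a Markov expert is $\widetilde\Theta(SH^2/N)$ with $N$ demonstrations. Foster et al. (2024) bound the Hellinger error of behavior cloning when the expert lies in a policy class of bounded complexity. Moulin et al. (2025) and Viano et al. (2026) put the structural assumptions on value functions instead. Running multiplicative weights over candidate rewards goes back to Syed and Schapire (2007).

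The closest work is Lazzati and Metelli (2025), who introduced the problem and also considered finite and linear reward classes. Table 1 compares their main bounds with ours. Our upper bound for known transitions can also be derived by combining their minimum-distance rule with the max-sliced Wasserstein bounds of Boedihardjo (2024). That rule needs the transitions.

| | Demonstrations | Reward | Transitions |
|---|---|---|---|
| Lazzati and Metelli, RS-KT | $\widetilde O(H^2/\varepsilon^2)$ | known | known |
| Lazzati and Metelli, RS-BC | $\widetilde O(SAH^6/\varepsilon^3)$ | known | unknown |
| Lazzati and Metelli, oracle method | $\widetilde O(SAH^3/\varepsilon^2)$ | unknown | known |
| This paper | $\widetilde\Theta(SAH^2/\varepsilon^2)$ | unknown | known |
| This paper | $\widetilde\Theta\big(SAH^2\varepsilon^{-2}\min\{H,1+\varepsilon\sqrt S\}\big)$ | unknown | unknown |

**Table 1.** Sample complexity of RDM in $1$-Wasserstein distance for history-dependent experts. Only the first two rows come with polynomial-time algorithms.

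**Techniques.** Choosing forecasts so that a gambler cannot profit is defensive forecasting (Vovk et al., 2005), and our guarantee is in the spirit of outcome indistinguishability (Dwork et al., 2021). Ng and Jordan (2000) represent a stochastic environment as a mixture of deterministic ones.

Rowland et al. (2024) and Peng et al. (2024) compose independent one-sample Bellman operators to obtain an unbiased random copy of a return distribution. They bound the accumulated variance through a second-order Bellman relation for this copy. Lemma A.1 uses that device with two samples per transition, and with a logarithm in place of the square.

We also use PAC-Bayesian change of measure (Catoni, 2007), Gaussian perturbation of a linear predictor (Langford and Shawe-Taylor, 2002), and PAC-Bayesian chaining (Audibert and Bousquet, 2007).

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the rates, and Section 5 states the inequality behind them. Section 6 derives the upper bounds and explains the lower bound. Section 7 concludes, and the appendices contain all remaining proofs.

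## 2 Background

### 2.1 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. A *trajectory* is any sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $x_h=(s_1,a_1,\dots,s_h)$ is its *history* at step $h$. A *row* is a triple $i=(h,s,a)$ with $h<H$. The trajectory $\tau$ *uses* the rows $(h,s_h,a_h)$ for $h<H$.

A Markov decision process (MDP) consists of an initial distribution and, for each row $i$, a distribution $P_i$ of the next state. A policy $\pi$ maps every history to a distribution on $\mathcal A$. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the resulting law of $\tau$ and its expectation. For the expert's policy we write $\mathbb P^E$ and $\mathbb E^E$.

### 2.2 Robust Return Distribution Matching

A reward is an array $r\in[0,1]^{[H]\times\mathcal S\times\mathcal A}$. The return is $G_r(\tau)=\sum_h r_h(s_h,a_h)$, and $\eta_r^\pi$ is its law under $\pi$. The error of a policy is
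$$
\mathrm{Err}(\pi)=\sup_r W_1(\eta_r^\pi,\eta_r^E)=H\sup_{r,\psi}\big|\mathbb E^E\psi(G_r/H)-\mathbb E^\pi\psi(G_r/H)\big|. \tag{1}
$$
The second expression is Kantorovich duality, with $\psi$ ranging over $1$-Lipschitz functions on $[0,1]$ such that $\psi(0)=0$.

A learner receives $N$ independent trajectories from $\mathbb P^E$ and outputs a policy $\hat\pi$. Unless stated otherwise, it knows only $\mathcal S$, $\mathcal A$ and $H$. Our rates involve
$$
\Gamma=\min\Big\{\sqrt{\frac{SAH}{N}},\ \frac{S^{3/2}AH}{N}\Big\}.
$$
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.3 Change of Measure

For probability measures $\mu,\nu$ and a bounded measurable function $U$, the Donsker–Varadhan inequality states that
$$
\int U\,d\nu\le \mathrm{KL}(\nu\|\mu)+\log\int e^U d\mu. \tag{2}
$$

## 3 Defensive Imitation

### 3.1 Sparse Models and Gamblers

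A *sparse model* $\omega$ assigns a pair of states $(\omega_i^1,\omega_i^2)$ to each row $i$. For a kernel $R=(R_i)$, let $\mathbf R$ be the law of the sparse model whose entries are all independent, with $\omega_i^1,\omega_i^2\sim R_i$. Define $\mathbf P$ from the true kernel in the same way.

A *potential* is a function $\phi$ from trajectories to $[-\frac12,\frac12]$. Given $\pi$, $\phi$ and $\omega$, define by backward recursion
$$
\begin{aligned}
Q(x_H,a)&=e^{\phi(x_H,a)},\\
V(x_h)&=\textstyle\sum_a\pi(a|x_h)\,Q(x_h,a),\\
Q(x_h,a)&=\tfrac12V(x_h,a,\omega^1_i)+\tfrac12V(x_h,a,\omega_i^2),\qquad i=(h,s_h,a),\ h<H.
\end{aligned} \tag{3}
$$
These are the value functions of $\pi$ for the payoff $e^\phi$ in the model $\omega$. They take values in $[e^{-1/2},e^{1/2}]$.

On seeing a trajectory $\tau$, the *gambler* $(\phi,\omega)$ multiplies its wealth by
$$
W^\pi_{\phi,\omega}(\tau)=\prod_{h=1}^H\frac{Q(x_h,a_h)}{V(x_h)}.
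$$
Each factor is a fair bet if $a_h\sim\pi(\cdot|x_h)$. The gambler bets only on actions, so it is not ruined when a transition of $\tau$ is impossible in its model.

Fix a measurable family $(\phi_\xi)$ of potentials, and write $W^\pi_{\xi,\omega}$ for $W^\pi_{\phi_\xi,\omega}$.

**Lemma 3.1.** *For every finite measure $w$ on pairs $(\xi,\omega)$, there is a policy $\pi$ such that $\int W^\pi_{\xi,\omega}(\tau)\,dw\le\int dw$ for every trajectory $\tau$.*

The proof is in Appendix A.1. The true MDP plays no part in the choice of $\pi$.

### 3.2 The Basic Algorithm

**Algorithm 1 (Defensive imitation).**

*Input:* potentials $(\phi_\xi)$, a prior $\mu$ on $\xi$, a reference kernel $R$, and demonstrations $\tau^1,\dots,\tau^n$.

1. Set $w_1=\mu\otimes\mathbf R$.
2. For $t=1,\dots,n$, let $\pi_t$ be a policy given by Lemma 3.1 for $w_t$, and set $dw_{t+1}=W^{\pi_t}_{\xi,\omega}(\tau^t)\,dw_t$.
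3. Return the policy $\hat\pi$ that draws $t$ uniformly from $[n]$ and follows $\pi_t$ for the whole episode.

We make the choice in step 2 by a fixed rule, so $\pi_t$ is a function of $\tau^1,\dots,\tau^{t-1}$. The output can be written as the history-dependent policy
$$
\hat\pi(a|x_h)\propto\sum_t\pi_t(a|x_h)\prod_{k<h}\pi_t(a_k|x_k),
$$
and it satisfies $\mathbb P^{\hat\pi}=\frac1n\sum_t\mathbb P^{\pi_t}$ in every MDP.

### 3.3 Defensive Imitation with Localization

For the sharp rate we learn the reference kernel from half of the data. It will be poor on rarely visited rows, so we sort trajectories by the rarest row they use.

A *test* is a function from trajectories to $[-1,1]$. For $N\ge2$ and $\delta\in(0,1)$, set
$$
n=\lfloor N/2\rfloor,\qquad J=\lceil\log_2N\rceil,\qquad \iota=\log(8S^2AHN/\delta).
$$

**Algorithm 2 (Localized defensive imitation).**

*Input:* a measurable family of tests $(f_\xi)$, a prior $\mu$ on $\xi$, a confidence level $\delta$, and $N$ demonstrations.

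1. Among the first $n$ demonstrations, let $n_i$ count the uses of row $i$, and let $n_i(s')$ count those followed by $s'$. Set
$$
R_i(s')=\frac{n_i(s')+2\iota}{n_i+2S\iota},\qquad \hat p_i=\frac{2(n_i+\iota)}{n}.
$$
If the transitions are known, set $R=P$ instead.
2. For $0\le j\le J$, let $B_j=\{i:\hat p_i\ge4^{-j}/(SAH)\}$. The set $B_J$ contains every row. Let $E_j$ be the set of trajectories for which $j$ is the least index such that all used rows lie in $B_j$.
3. Form the potentials $-\frac12\mathbf 1_{E_j}$ and $\lambda f_\xi\mathbf 1_{E_j}$, where $\lambda\in\{\pm2^{-1},\dots,\pm2^{-J-1}\}$. Their prior draws $j$ uniformly and chooses between the two types by a fair coin. For the second type it draws $\lambda$ uniformly and $\xi\sim\mu$.
4. Run Algorithm 1 on the next $n$ demonstrations.

## 4 Statistical Efficiency

### 4.1 Minimax Lower Bound

Let $\mathfrak R_N=\inf\sup\mathbb E[\mathrm{Err}(\hat\pi)]$. The infimum is over all learners, possibly randomized. The supremum is over all MDPs and experts with the given $S$, $A$ and $H$.

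**Theorem 4.1 (Minimax lower bound).** *Let $A\ge2$ and $N\ge1$.*

*(a) We have $\mathfrak R_N\ge cH\min\{1,\sqrt{SA/N}\}$. This holds even if the learner knows the MDP.*

*(b) If $\min\{S,H\}\ge10\log_2(SA)$, then $\mathfrak R_N\ge cH\min\{1,\Gamma\}/(\log_2A)^3$. This holds even for deterministic experts.*

The proof is in Appendix B.1, and Section 6.3 explains the construction.

### 4.2 Non-Asymptotic Analysis

We first give a guarantee for general tests. For a probability measure $\nu$ on the index $\xi$, write $f_\nu=\int f_\xi\,d\nu$.

**Theorem 4.2 (Imitation against trajectory tests).** *For every MDP and every expert, with probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $\nu$ simultaneously,*
$$
\big|\mathbb E^Ef_\nu-\mathbb E^{\hat\pi}f_\nu\big|\le C\iota\sqrt{\frac{\mathrm{KL}(\nu\|\mu)+\iota}{N}}+C\iota^2\,\Gamma .
$$
*If the transitions are known, the term with $\Gamma$ can be dropped.*

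**Theorem 4.3 (Robust return distribution matching).** *Run Algorithm 2 with the tests and prior of Lemma 6.2. For every MDP and every expert, with probability at least $1-\delta$,*
$$
\mathrm{Err}(\hat\pi)\le C\iota^2H\Big(\sqrt{\frac{SA}{N}}+\Gamma\Big).
$$
*If the transitions are known, the term with $\Gamma$ can be dropped.*

**Remark 1 (Three regimes).** Since $\mathrm{Err}\le H$, taking $\delta=1/N$ gives the same bound in expectation. Assume the condition of Theorem 4.1(b), and let $\varepsilon\le cH/(\log_2A)^3$. Up to logarithmic factors, the least $N$ with $\mathfrak R_N\le\varepsilon$ is
$$
\begin{cases}
SAH^2/\varepsilon^2, & \varepsilon\le 1/\sqrt S,\\
S^{3/2}AH^2/\varepsilon, & 1/\sqrt S\le\varepsilon\le H/\sqrt S,\\
SAH^3/\varepsilon^2, & \varepsilon\ge H/\sqrt S .
\end{cases}
$$
Not knowing the transitions thus costs only logarithms at high accuracy, and costs a factor $H$ in large state spaces.

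**Remark 2 (Risk measures).** If $\mathrm{Err}(\hat\pi)\le\varepsilon$, then under every reward the imitator matches each $W_1$-Lipschitz functional of the return distribution. For example, it matches the conditional value at risk at each level $\alpha$ to within $\varepsilon/\alpha$.

**Remark 3 (Known rewards).** Theorem 4.3 applies in particular to a single known reward. So the $\varepsilon^{-3}$ dependence conjectured by Lazzati and Metelli is not statistically necessary. The theorem says nothing about their algorithm RS-BC.

## 5 An Imitation Inequality for Trajectory Potentials

Both upper bounds follow from one inequality for Algorithm 1. Say that a potential is *supported in* a set of rows $B$ if it vanishes on every trajectory that uses a row outside $B$. Define
$$
D(B)=\sum_{i\in B}\mathrm{KL}(P_i\|R_i).
$$

**Theorem 5.1 (Imitation inequality).** *Suppose that $(\phi_\xi)$, $\mu$ and $R$ are fixed before the $n$ demonstrations are drawn. With probability at least $1-\delta$, the output of Algorithm 1 has the following property. For every set of rows $B$ and every $\nu$ concentrated on potentials supported in $B$,*
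$$
\int\big(\mathbb E^E\phi_\xi-\mathbb E^{\hat\pi}\phi_\xi\big)d\nu\le\int\big(\mathbb E^E\phi_\xi^2+\mathbb E^{\hat\pi}\phi_\xi^2\big)d\nu+\frac{8\,\mathrm{KL}(\nu\|\mu)+2D(B)+7\log(2/\delta)}{n}.
$$

The proof is in Appendix A.2. The expert's complexity does not appear, and the horizon has no explicit factor. The uniform reference kernel has $D(B)\le SAH\log S$, which gives the following consequence.

**Corollary 5.2.** *For every finite class $\mathcal F$ of tests, there is an offline learner such that, for every MDP and expert, with probability at least $1-\delta$,*
$$
\max_{f\in\mathcal F}\big|\mathbb E^Ef-\mathbb E^{\hat\pi}f\big|\le\sqrt{8\kappa},\qquad
\kappa=\frac{8\log(2|\mathcal F|)+2SAH\log S+7\log(2/\delta)}{N}.
$$

*Proof.* The claim is trivial if $\kappa>1/2$. Otherwise let $\lambda=\sqrt{\kappa/2}\le1/2$. Run Algorithm 1 on all $N$ demonstrations, with uniform $R$ and the uniform prior on the potentials $\pm\lambda f$. Theorem 5.1, applied to point masses, bounds the left side by $2\lambda+\kappa/\lambda=\sqrt{8\kappa}$. ∎

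## 6 Proof Outlines

### 6.1 Analysis of Theorem 4.2

The first half of the data has the following properties, proved in Appendix B.2.

**Lemma 6.1.** *With probability at least $1-\delta/2$, for all $0\le j\le J$,*
$$
\mathbb P^E(E_j)\le4^{1-j},\qquad D(B_j)\le\min\Big\{SAH\iota,\ \frac{78\cdot4^jS^3A^2H^2\iota^2}{n}\Big\}.
$$

Condition on a first half for which this holds, and apply Theorem 5.1 to the second half with failure probability $\delta/2$. Both types of potential with index $j$ are supported in $B_j$. Fixing $j$, the type and $\lambda$ adds at most $\log(4(J+1)^2)\le2\iota$ to the divergence from the prior. So, for a given $\nu$, the last term in Theorem 5.1 is at most
$$
\kappa_j=\frac{8\,\mathrm{KL}(\nu\|\mu)+23\iota+2D(B_j)}{n}.
$$

First take the potential $-\frac12\mathbf 1_{E_j}$. Rearranging the inequality gives
$$
\mathbb P^{\hat\pi}(E_j)\le3\,\mathbb P^E(E_j)+4\kappa_j .
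$$
Thus the imitator rarely visits rows that the expert rarely visits.

Next take the potentials $\pm\lambda f_\xi\mathbf 1_{E_j}$, with $\xi\sim\nu$ and $\lambda>0$. Writing $\Delta_j=|(\mathbb E^E-\mathbb E^{\hat\pi})f_\nu\mathbf 1_{E_j}|$, we obtain
$$
\Delta_j\le\lambda\big(\mathbb P^E(E_j)+\mathbb P^{\hat\pi}(E_j)\big)+\frac{\kappa_j}{\lambda}\le16\lambda\,4^{-j}+\frac{2\kappa_j}{\lambda},
$$
where we used $4\lambda\le1/\lambda$. Let $\lambda$ be the largest grid value not exceeding $\min\{\frac12,2^j\sqrt{\kappa_j}\}$. A positive such value exists because $\kappa_j\ge1/N$. Then
$$
\Delta_j\le20\cdot2^{-j}\sqrt{\kappa_j}+4\kappa_j. \tag{4}
$$

Put $\kappa=(\mathrm{KL}(\nu\|\mu)+\iota)/N$. We may assume $\kappa\le1$, since otherwise the theorem is trivial. If $R=P$, then $D(B_j)=0$ and (4) gives $\Delta_j\le C\sqrt\kappa$.

For unknown transitions we may likewise assume $SAH\le N$, so that $SAH/N\le\Gamma$. Lemma 6.1 gives
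$$
4^{-j}D(B_j)/N\le C\iota^2\Gamma^2,\qquad D(B_j)/N\le\iota\Gamma .
$$
Hence $\Delta_j\le C(\sqrt\kappa+\iota\Gamma)$. The sets $E_j$ partition the trajectories, and there are $J+1\le C\iota$ of them. Summing over $j$ proves the theorem. ∎

### 6.2 Analysis of Theorem 4.3

A uniform net of the rewards has logarithmic size of order $SAH$, which is too large by a factor $H$. We instead write each Lipschitz function of a return as a sum of mixtures of tests, one for each scale.

**Lemma 6.2.** *There are tests $(f_\xi)$ and a prior $\mu$, depending only on $S,A,H,J$, with the following property. For every $r$ and $\psi$ in (1), there are probability measures $\nu_0,\dots,\nu_J$ such that*
$$
\mathrm{KL}(\nu_k\|\mu)\le3\cdot4^kSA+\log(J+1),\qquad
\Big\|\psi(G_r/H)-\sum_{k=0}^J2^{3-k}f_{\nu_k}\Big\|_\infty\le3\cdot2^{-J}.
$$

The proof is in Appendix B.3. On the event of Theorem 4.2, which covers all $\nu$ at once, (1) gives
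$$
\frac{\mathrm{Err}(\hat\pi)}H\le\frac6N+C\sum_{k=0}^J2^{-k}\Big(\iota\sqrt{\frac{4^kSA+\iota}{N}}+\iota^2\Gamma\Big)\le C\iota^2\Big(\sqrt{\frac{SA}N}+\Gamma\Big).
$$
With known transitions the terms with $\Gamma$ are absent. ∎

### 6.3 Analysis of Theorem 4.1

Part (a) reduces to learning a distribution on about $SA$ points in total variation.

For part (b), the environment shows the agent a random string $y$ and then forgets it. Later the agent may face one of about $SAH$ binary decisions. The better choice is the sign of the $y$-th Walsh coefficient of an unknown vector in $\{\pm1\}^d$, where $d\le S/4$. This vector is encoded in the transitions, and the better choice has an advantage of order $d^{-1/2}$.

A demonstration reveals at most two bits about these vectors. The learner therefore needs about $d$ demonstrations of each decision to share the expert's advantage.

Returns are additive, so a reward cannot evaluate a Walsh character directly. The environment instead asks the agent to repeat $y$ and computes the character from the answer. One reward then detects a loss of advantage, and other rewards detect a false answer.

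## 7 Conclusions

We have determined, up to logarithmic factors, the number of demonstrations needed to match an arbitrary expert's return distribution under all rewards without access to the environment. It is at most $\widetilde O(SAH^3/\varepsilon^2)$, and the price of unknown dynamics is the factor $\min\{H,1+\varepsilon\sqrt S\}$.

Our algorithm maintains exponentially many weights and solves fixed-point problems over all histories, so it gives no polynomial running time. We have not optimized the logarithmic factors. Our lower bound for unknown dynamics also leaves open the case in which $S$ or $H$ is below $10\log_2(SA)$.

## Appendix A. Omitted Results and Proofs in Sections 3 and 5

### A.1 Proof of Lemma 3.1

For a policy $\pi$, a history $x_h$ and an action $a$, define
$$
F^\pi(x_h,a)=\int\Big(\prod_{k<h}\frac{Q(x_k,a_k)}{V(x_k)}\Big)\Big(\frac{Q(x_h,a)}{V(x_h)}-1\Big)dw .
$$
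The integrand is bounded and continuous in $\pi$, so $F^\pi$ is continuous in $\pi$. By (3), $\sum_a\pi(a|x)F^\pi(x,a)=0$ at every history $x$.

Policies form a finite product of simplices. As in Nash (1951), consider the continuous map
$$
\pi\mapsto\pi',\qquad\pi'(a|x)=\frac{\pi(a|x)+F^\pi(x,a)_+}{1+\sum_{a'}F^\pi(x,a')_+}.
$$
Brouwer's theorem gives a fixed point $\pi$. There we have $F^\pi(x,a)_+=\pi(a|x)\sum_{a'}F^\pi(x,a')_+$. Multiplying by $F^\pi(x,a)$ and summing over $a$ gives $\sum_aF^\pi(x,a)_+^2=0$. Hence $F^\pi\le0$ everywhere, and telescoping yields
$$
\int\big(W^\pi_{\xi,\omega}(\tau)-1\big)dw=\sum_{h=1}^HF^\pi(x_h,a_h)\le0. \qquad∎
$$

### A.2 Proof of Theorem 5.1

The main step is to compute a gambler's logarithmic gain, averaged over sparse models drawn from the true kernel.

**Lemma A.1.** *Fix a policy $\pi$ and a potential $\phi$. Define*
$$
X(\tau)=\int\log W^\pi_{\phi,\omega}(\tau)\,\mathbf P(d\omega),\qquad
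Y(\tau)=\phi(\tau)-\log\mathbb E^\pi e^\phi-X(\tau).
$$
*Then $\mathbb E^Ee^{Y/6}\le1$ for every expert.*

*Proof.* Set $L(x)=\int\log V(x)\,d\mathbf P$ and $\bar L(x,a)=\int\log Q(x,a)\,d\mathbf P$. Both lie in $[-\frac12,\frac12]$. We have $X=\sum_h(\bar L(x_h,a_h)-L(x_h))$ and $\bar L(x_H,a_H)=\phi(\tau)$. Therefore
$$
Y=\big(L(x_1)-\log\mathbb E^\pi e^\phi\big)+\sum_{h=1}^{H-1}\big(L(x_{h+1})-\bar L(x_h,a_h)\big). \tag{5}
$$

*The first term.* The values $V(x_{h+1})$ depend only on the rows of $\omega$ at steps $h+1$ and later. Under $\mathbf P$ these are independent of the rows at step $h$. Backward induction in (3) thus shows that $\int V(x)\,d\mathbf P$ is the value of $\pi$ at $x$ for the payoff $e^\phi$ in the true MDP.

By Jensen's inequality, $e^{L(x_1)}\le\int V(x_1)\,d\mathbf P$. The law of $x_1$ does not depend on the policy, so $\mathbb E^Ee^{L(x_1)}\le\mathbb E^\pi e^\phi$. Concavity of $z\mapsto z^{1/6}$ gives
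$$
\mathbb E^E\exp\Big(\tfrac16\big(L(x_1)-\log\mathbb E^\pi e^\phi\big)\Big)\le1. \tag{6}
$$

*The other terms.* Fix $(x_h,a)$ with $h<H$, and let $i=(h,s_h,a)$. For $j=1,2$, let $U_j=L(x_h,a,\omega_i^j)$. These are independent copies of $U=L(x_h,a,s')$ with $s'\sim P_i$.

The function $(u_1,u_2)\mapsto\log\frac{e^{u_1}+e^{u_2}}2$ is convex. Condition on $(\omega_i^1,\omega_i^2)$ and apply Jensen's inequality to the later rows. This gives
$$
\bar L(x_h,a)\ge\mathbb E\log\frac{e^{U_1}+e^{U_2}}2=\mathbb EU+\mathbb E\log\cosh\frac{U_1-U_2}2\ge\mathbb EU+\frac{\mathrm{Var}(U)}6 .
$$
The last step uses $\log\cosh z\ge\log(1+z^2/2)\ge z^2/3$ for $|z|\le1$, and $\mathbb E(U_1-U_2)^2=2\,\mathrm{Var}(U)$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we also have $6\log\mathbb Ee^{U/6}\le\mathbb EU+\mathrm{Var}(U)/6$. Under any expert, $s_{h+1}$ has conditional law $P_{(h,s_h,a_h)}$ given $(x_h,a_h)$. Combining the two bounds,
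$$
\mathbb E^E\Big[\exp\Big(\tfrac16\big(L(x_{h+1})-\bar L(x_h,a_h)\big)\Big)\,\Big|\,x_h,a_h\Big]\le1. \tag{7}
$$
The lemma follows from (5), (6), (7) and the tower property. ∎

We now prove the theorem. Let $X_t(\xi)$ and $Y_t(\xi)$ be the quantities of Lemma A.1 for $\pi_t$ and $\phi_\xi$, evaluated at $\tau^t$. Also set
$$
Z_t(\xi)=\mathbb E^E\phi_\xi-\mathbb E^E\phi_\xi^2-\phi_\xi(\tau^t).
$$

*The terms $X_t$.* By Lemma 3.1, $w_{n+1}$ has mass at most one. That is,
$$
\int\prod_{t=1}^nW^{\pi_t}_{\xi,\omega}(\tau^t)\,d(\mu\otimes\mathbf R)\le1. \tag{8}
$$
Suppose $\phi_\xi$ is supported in $B$. If the row $(h,s_h,a)$ lies outside $B$, then every continuation of $(x_h,a)$ has $e^{\phi_\xi}=1$. So $Q(x_h,a)=1$ for every $\omega$. By backward induction, $Q$, $V$ and $W$ depend on $\omega$ only through the rows in $B$.

Let $\mathbf P_B$ be the product law that agrees with $\mathbf P$ on $B$ and with $\mathbf R$ elsewhere. Then $X_t(\xi)=\int\log W^{\pi_t}_{\xi,\omega}(\tau^t)\,d\mathbf P_B$, and $\mathrm{KL}(\mathbf P_B\|\mathbf R)=2D(B)$. Applying (2) to $\nu\otimes\mathbf P_B$ and using (8), we get
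$$
\int\sum_tX_t\,d\nu\le\mathrm{KL}(\nu\|\mu)+2D(B). \tag{9}
$$
This holds for every data set.

*The terms $Y_t$ and $Z_t$.* The policy $\pi_t$ depends only on earlier demonstrations. Lemma A.1 therefore gives $\mathbb E\exp(\frac16\sum_tY_t(\xi))\le1$ for each $\xi$. The bound $e^{-\phi}\le1-\phi+\phi^2$ likewise gives $\mathbb E\exp(\sum_tZ_t(\xi))\le1$.

Integrate both inequalities over $\mu$, apply Markov's inequality, and then apply (2). With probability at least $1-\delta$, for all $\nu$,
$$
\int\sum_t(Y_t+Z_t)\,d\nu\le7\big(\mathrm{KL}(\nu\|\mu)+\log(2/\delta)\big). \tag{10}
$$

*Conclusion.* Since $\log\mathbb E^{\pi_t}e^\phi\le\mathbb E^{\pi_t}\phi+\mathbb E^{\pi_t}\phi^2$,
$$
X_t+Y_t+Z_t=\mathbb E^E\phi_\xi-\mathbb E^E\phi_\xi^2-\log\mathbb E^{\pi_t}e^{\phi_\xi}\ge(\mathbb E^E-\mathbb E^{\pi_t})\phi_\xi-(\mathbb E^E+\mathbb E^{\pi_t})\phi_\xi^2 .
$$
Add (9) and (10), divide by $n$, and use $\mathbb P^{\hat\pi}=\frac1n\sum_t\mathbb P^{\pi_t}$. ∎

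## Appendix B. Omitted Results and Proofs in Section 6

### B.1 Proof of Theorem 4.1

**Part (a).** Let the initial state be uniform, and let the state never change. Label $2\lfloor A/2\rfloor$ actions by pairs $(k,e)$ with $e\in\{\pm1\}$. Set
$$
M=S\lfloor A/2\rfloor,\qquad\Delta=\min\{1/2,\sqrt{M/(8N)}\}.
$$
For $\theta\in\{\pm1\}^M$, the expert draws one action and repeats it throughout the episode. The joint law of the state and this action is $p_\theta(s,k,e)=(1+\Delta e\theta_{s,k})/(2M)$.

Let $\hat p(s,a)=\frac1H\sum_h\mathbb P^{\hat\pi}(s_h=s,a_h=a)$. The MDP is fixed, so $\hat p$ is determined by the learner's output. Comparing mean returns under time-independent indicator rewards shows that $\mathrm{Err}(\hat\pi)\ge\frac H2\|\hat p-p_\theta\|_1$.

Flipping one coordinate of $\theta$ gives two laws of the data with divergence
$$
\frac{N\Delta}M\log\frac{1+\Delta}{1-\Delta}\le\frac{4N\Delta^2}M\le\frac12 .
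$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence, for uniform $\theta$, the sign of $\hat p(s,k,+1)-\hat p(s,k,-1)$ differs from $\theta_{s,k}$ with probability at least $\frac14$. Here and below, ties count as $+1$. Each such error contributes at least $\Delta/M$ to $\|\hat p-p_\theta\|_1$. So $\mathbb E[\mathrm{Err}(\hat\pi)]\ge H\Delta/8$.

**Part (b).**

*Step 1: parameters.* Set
$$
\ell=\lfloor\log_2A\rfloor,\qquad T=\ell\lfloor H/(5\ell)\rfloor,\qquad q=\lfloor S/8\rfloor,\qquad M=Tq2^{\ell-1}.
$$
Let $d=2^b$, with $b\ge0$, be the largest power of two not exceeding $\min\{S/4,\max\{1,N/M\}\}$. Let $\alpha=\min\{1,Md/(48N)\}$. The hypothesis gives
$$
H/10\le T\le H/5,\qquad b\le T,\qquad M\ge SAH/640 .
$$
If $N\le M$, then $d=1$ and $\alpha\ge1/48$. Otherwise $\alpha/\sqrt d=M\sqrt d/(48N)$ and $d\ge\frac12\min\{S/4,N/M\}$. In both cases,
$$
\alpha/\sqrt d\ge c\min\{1,\Gamma\},\qquad \alpha N/M\le d/48. \tag{11}
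$$

*Step 2: the instances.* Let $\mathcal K=\{0\}\times\{0,1\}^{\ell-1}$ be the set of *keys*. Label every action by a pair $(k',e)\in\mathcal K\times\{\pm1\}$, using each pair at least once. The states are:

- one idle state and $q$ quiz states;
- $2\ell$ bit states $[l,\beta]$, with $l\in[\ell]$ and $\beta\in\{0,1\}$;
- $2d$ register states $(v,g)\in\{0,1\}^b\times\{\pm1\}$.

There are at most $1+S/8+S/5+S/2\le S$ of them. Any remaining states are unreachable.

A *cell* is a triple $u=(h,z,k)$, where $2T<h\le3T$, $z$ is a quiz state and $k$ is a key. There are $M$ cells, and each has a hidden vector $\theta_u\in\{\pm1\}^{\{0,1\}^b}$. Write
$$
\chi_y(j)=(-1)^{\sum_ly_lj_l},\qquad\langle\theta_u,\chi_y\rangle=\frac1d\sum_j\theta_u(j)\chi_y(j).
$$

The state stays unchanged except as described below.

1. Steps $1,\dots,T$ form $\ell$ blocks of length $T/\ell$. In block $l$ the state is $[l,k_l]$, where $k$ is a uniform key. The bits of $k$ are independent, so they can be drawn block by block.
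2. During steps $T+1,\dots,2T$ the state is $(y,+1)$, with $y$ uniform on $\{0,1\}^b$.
3. For $t=1,\dots,T$, suppose no quiz has yet occurred. The state at step $2T+t$ is then a uniform quiz state with probability $\frac{\alpha/T}{1-(t-1)\alpha/T}$, and is idle otherwise. Thus a quiz occurs with probability $\alpha$, at a uniform pair $(h,z)$.
4. Suppose action $(k',e)$ is played at the quiz $(h,z)$. With probability $\frac12$ the next state is $[l,k'_l]$, with $l$ uniform. Otherwise it is $(j,e\,\theta_{h,z,k'}(j))$, with $j$ uniform.
5. At step $3T+l$, for $l=1,\dots,b$, the sign of the action declares a bit $y'_l$. A register state $(v,g)$ changes by multiplying $g$ by $(-1)^{v_ly'_l}$ and then replacing $v_l$ by $y'_l$.

This is a time-inhomogeneous MDP, and its state is constant during the last $T$ steps. On the register branch, the final state is $(y',\,e\,\theta_{h,z,k'}(j)\chi_{y'}(j))$.

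At the quiz, the expert plays $k'=k$ and $e=\operatorname{sign}\langle\theta_{h,z,k},\chi_y\rangle$. It declares $y'=y$, and plays a fixed action at all other steps.

*Step 3: what small error implies.* Fix $\theta$ and a policy $\pi$, and write $\mathcal E=\mathrm{Err}(\pi)$. We use three kinds of reward.

First, fix $(l,\beta)$. Give reward one in state $[l,\beta]$ during block $l$, and in state $[l,1-\beta]$ during the last $T/\ell$ steps. The expert's return never exceeds $T/\ell$. Testing with the $1$-Lipschitz function $(G-T/\ell)_+$ gives
$$
\frac T\ell\cdot\frac1{2\ell}\,\mathbb P^\pi(\text{quiz},\,k_l=\beta,\,k'_l\ne\beta)\le\mathcal E .
$$
Summing over $(l,\beta)$,
$$
\mathbb P^\pi(\text{quiz},\,k'\ne k)\le4\ell^3\mathcal E/T. \tag{12}
$$

Second, fix $U\subseteq\{0,1\}^b$. Give reward one during steps $T+1,\dots,2T$ in register states with $v\in U$, and during the last $T$ steps in register states with $v\notin U$. The expert's return never exceeds $T$. As before, $T\,\mathbb P^\pi(\text{register branch},\,y\in U,\,y'\notin U)\le\mathcal E$. Averaging over a uniform $U$,
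$$
\mathbb P^\pi(\text{register branch},\,y'\ne y)\le4\mathcal E/T. \tag{13}
$$

Third, let $m(\pi)$ be the expected sign $g$ of the final state, counted as zero if that state is not a register state. During the last $T$ steps, give reward $(1+g)/2$ in register states and $\frac12$ elsewhere. The mean return is $T(1+m(\pi))/2$. So the expert's value $m^E$ satisfies
$$
m^E-m(\pi)\le2\mathcal E/T. \tag{14}
$$

Define $\Lambda(\pi)=\mathbb E^\pi[\mathbf 1\{\text{quiz}\}\,e\,\langle\theta_{h,z,k},\chi_y\rangle]$. In the final sign, replace $y'$ by $y$, then average over the branch and $j$, and then replace $k'$ by $k$. This gives
$$
m(\pi)\le\tfrac12\Lambda(\pi)+\mathbb P^\pi(\text{quiz},\,k'\ne k)+2\,\mathbb P^\pi(\text{register branch},\,y'\ne y).
$$
Together with (12), (13) and (14),
$$
m^E-\tfrac12\Lambda(\pi)\le14\ell^3\,\mathrm{Err}(\pi)/T. \tag{15}
$$

*Step 4: the learner loses the advantage.* Draw all signs $\theta_u(j)$ independently and uniformly. Each $\langle\theta_u,\chi_y\rangle$ has second moment $1/d$ and fourth moment at most $3/d^2$. By Hölder's inequality, its absolute mean is at least $1/\sqrt{3d}$. Hence
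$$
\mathbb E[m^E]\ge\frac{\alpha}{2\sqrt{3d}}. \tag{16}
$$

Let $\mathcal D$ be the data. In each demonstration, the key, the string $y$, the occurrence and location of the quiz, the branch, and the index $l$ or $j$ are independent of $\theta$. Given these, a demonstration without a quiz is determined. One with a quiz is determined by at most two further bits, $e$ and $\theta_u(j)$. So the mutual information satisfies $I(\theta;\mathcal D)\le2\alpha N\log2$.

Put $\bar\theta=\mathbb E[\theta\mid\mathcal D]$. Pinsker's inequality and the independence of the signs give
$$
\sum_{u,j}\mathbb E\,\bar\theta_u(j)^2\le2\sum_{u,j}I(\theta_u(j);\mathcal D)\le2I(\theta;\mathcal D)\le3\alpha N .
$$

Now run $\hat\pi$ for one fresh episode. Up to and including the quiz action, this episode is conditionally independent of $\theta$ given $\mathcal D$. We may therefore replace $\theta$ by $\bar\theta$ in $\mathbb E[\Lambda(\hat\pi)]$. Given that a quiz occurs, the pair $(u,y)$ is uniform and independent of $\mathcal D$. The Cauchy–Schwarz inequality, Parseval's identity and (11) yield
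$$
\mathbb E[\Lambda(\hat\pi)]\le\alpha\,\mathbb E|\langle\bar\theta_u,\chi_y\rangle|\le\alpha\Big(\frac1{Md^2}\sum_{u,j}\mathbb E\,\bar\theta_u(j)^2\Big)^{1/2}\le\frac{\alpha}{4\sqrt d}. \tag{17}
$$

Combining (15), (16) and (17),
$$
\mathbb E[\mathrm{Err}(\hat\pi)]\ge\frac{T}{14\ell^3}\cdot\frac{\alpha}{2\sqrt d}\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac{T\alpha}{112\,\ell^3\sqrt d}.
$$
Some fixed $\theta$ attains at least this average, and (11) completes the proof. ∎

### B.2 Proof of Lemma 6.1

Let $p_i$ be the probability that the expert uses row $i$. The counts $n_i$ and $n_i(s')$ are binomial, with means $np_i$ and $np_iP_i(s')$. By the Chernoff and Bernstein inequalities, a binomial variable $X$ with mean $m$ satisfies
$$
m-\sqrt{2m\iota}\le X\le m+\sqrt{2m\iota}+\tfrac23\iota
$$
with probability at least $1-2e^{-\iota}$. There are at most $2S^2AH$ counts, so all these bounds hold with probability at least $1-\delta/2$. Work on this event. Since $\sqrt{2m\iota}\le m/2+\iota$,
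$$
p_i\le\hat p_i\le4p_i+6\iota/n. \tag{18}
$$

For $j\ge1$, a trajectory in $E_j$ uses a row outside $B_{j-1}$. Hence $\mathbb P^E(E_j)\le\sum_{i\notin B_{j-1}}\hat p_i\le4^{1-j}$. The case $j=0$ is trivial.

The bound on $D(B_j)$ is trivial when $R=P$. Otherwise fix a row $i$, and write $m_{s'}=np_iP_i(s')$ and $b_{s'}=n_i(s')+2\iota$. Then $b_{s'}\ge m_{s'}/2+\iota$, and
$$
(b_{s'}-m_{s'})^2\le\big(\sqrt{2m_{s'}\iota}+3\iota\big)^2\le18\iota\,b_{s'} .
$$
Using $\log z\le z-1$ twice,
$$
np_i\,\mathrm{KL}(P_i\|R_i)\le\sum_{s'}\Big(m_{s'}\log\frac{m_{s'}}{b_{s'}}+b_{s'}-m_{s'}\Big)\le\sum_{s'}\frac{(m_{s'}-b_{s'})^2}{b_{s'}}\le18S\iota .
$$
Also $R_i(s')\ge1/(S+n)$, so $\mathrm{KL}(P_i\|R_i)\le\iota$. With (18), these two bounds give
$$
\hat p_i\,\mathrm{KL}(P_i\|R_i)\le78S\iota^2/n .
$$
The set $B_j$ has at most $SAH$ rows, each with $\hat p_i\ge4^{-j}/(SAH)$. Summing over them proves both bounds on $D(B_j)$. ∎

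### B.3 Proof of Lemma 6.2

Extend functions on $[0,1]$ to $\mathbb R$ by their endpoint values. Let $\sigma_k=2^{-k}$. For $k\ge0$, let $\Psi_k$ consist of the continuous functions that vanish at zero and have slope $+1$ or $-1$ on each dyadic subinterval of $[0,1]$ of length $\sigma_k$. Then $|\Psi_k|=2^{2^k}$. Set $\Psi_{-1}=\{0\}$.

Each $\psi$ in (1) has an approximation $\psi_k\in\Psi_k$ with $\|\psi-\psi_k\|_\infty\le2\sigma_k$. To construct it, choose slope $+1$ on an interval if $\psi_k\le\psi$ at its left endpoint, and slope $-1$ otherwise. In the first case $\psi_k-\psi$ starts nonpositive and increases by at most $2\sigma_k$ on the interval. The second case is symmetric, so the bound is preserved. Put $\psi_{-1}=0$.

Let $\mathsf G_\sigma$ denote convolution with $\mathcal N(0,\sigma^2)$. It changes a $1$-Lipschitz function by at most $\sigma$. Define
$$
\zeta_k=\psi_k-\mathsf G_{\sqrt3\sigma_k}\psi_{k-1}.
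$$
Then $\|\zeta_k\|_\infty\le8\sigma_k$ for all $k\ge0$. Since $\sigma_k^2+3\sigma_k^2=\sigma_{k-1}^2$, the following sum telescopes:
$$
\sum_{k=0}^J\mathsf G_{\sigma_k}\zeta_k=\mathsf G_{\sigma_J}\psi_J,\qquad\|\mathsf G_{\sigma_J}\psi_J-\psi\|_\infty\le3\sigma_J. \tag{19}
$$

Index the tests by $\xi=(k,\varphi,\varphi',v)$, where $0\le k\le J$, $\varphi\in\Psi_k$, $\varphi'\in\Psi_{k-1}$ and $v\in\mathbb R^{[H]\times\mathcal S\times\mathcal A}$. Let $f_\xi(\tau)$ be
$$
\frac{(\varphi-\mathsf G_{\sqrt3\sigma_k}\varphi')(G_v(\tau)/H)}{8\sigma_k},
$$
clipped to $[-1,1]$. The prior $\mu$ draws $k$ uniformly, then $(\varphi,\varphi')$ uniformly, and then $v\sim\mathcal N(0,H\sigma_k^2I)$.

Let $\nu_k$ fix $(k,\psi_k,\psi_{k-1})$ and draw $v\sim\mathcal N(r,H\sigma_k^2I)$. No clipping occurs under $\nu_k$. A trajectory selects $H$ distinct coordinates of $v$, so $G_v(\tau)/H\sim\mathcal N(G_r(\tau)/H,\sigma_k^2)$. Therefore
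$$
8\sigma_kf_{\nu_k}(\tau)=(\mathsf G_{\sigma_k}\zeta_k)(G_r(\tau)/H),
$$
and (19) gives the claimed approximation. Finally, since $\|r\|_2^2\le SAH$,
$$
\mathrm{KL}(\nu_k\|\mu)\le\log(J+1)+2^{k+1}\log2+\frac{\|r\|_2^2}{2H\sigma_k^2}\le\log(J+1)+3\cdot4^kSA. \qquad∎
$$
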